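# A Complexity Trichotomy for Łukasiewicz Modal Probabilistic Logics over Horn Frame Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Łukasiewicz modal probabilistic logics describe how probabilities vary across the states of a Kripke frame. We classify their finitary local consequence problem, for one modality and an arbitrary algebra of events, over every non-empty frame class defined by finitely many universal Horn sentences. Frames need not be finitely branching, and infima need not be attained. With Łukasiewicz and product connectives there are three cases. The problem is ∀ℝ-complete, or it is $\Pi^1_1$-complete, or it is polynomially equivalent to the problem over all frames, which is coNEXP-hard and in co-succ-∃ℝ. For the additive language with △, the respective cases are complete for coNP, $\Pi^1_1$ and coNEXP. Over finitely branching frames the same bounds hold with $\Pi^0_1$ in place of $\Pi^1_1$.

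## 1 Introduction

In the many-valued approach to probabilistic logic, the probability of an event serves as the truth degree of the statement that the event is probable [11]. Łukasiewicz connectives add and compare such degrees, and product connectives multiply and divide them. Without modalities, the cost of this kind of reasoning is well understood: satisfiability is NP-complete for linear constraints on probabilities [8] and ∃ℝ-complete for polynomial ones [20].

Majer and Sedlár [17] added modalities, interpreted as infima over accessible states. Kozhemiachenko and Sedlár [14] studied local consequence for the language with products. Their main theorem states PSPACE-completeness over finitely branching frames, and [15] states the same bound for a richer language. The conclusion of [14] asks for two extensions: to infinitely branching frames, and to modal logics stronger than **K**. The standard conditions on knowledge, belief, time and action are mostly universal Horn sentences. For classical modal logic, satisfiability over a non-empty Horn class is always NP-complete or PSPACE-complete [12, 18]. The many-valued picture must differ, since Vidal [22] proved local consequence in Łukasiewicz modal logic undecidable over transitive frames.

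This paper makes both extensions, using the sample-independent semantics of [14]. For one modality, we divide the non-empty, finitely axiomatised Horn classes into three kinds and show that the kind determines the complexity (Theorem 1). For example, consequence in the full language is ∀ℝ-complete over **S5** frames, decidable but coNEXP-hard over reflexive frames, and $\Pi^1_1$-complete over **S4** frames. We also treat finitely many independent modalities, for equality-free classes that admit an edge and are closed under disjoint unions (Theorem 2).

The classification corrects the main theorem of [14] as well as extending it. Our coNEXP lower bound holds over finitely branching frames, so the PSPACE upper bound stated there fails unless PSPACE = NEXP. For the full language and classes of the same kind as **K**, we prove that all the problems are polynomially equivalent, but our lower and upper bounds do not match. All other bounds are tight.

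Section 2 defines the three kinds of frame classes, and Section 3 presents the logic. Section 4 shows what the language can encode. Section 5 develops the decision procedures and proves the classification, and Section 6 concludes.

## 2 Probabilistic frames

Until Theorem 2, frames have a single relation.

**Definition 1 (Probabilistic frames).** A *frame* is a pair $\langle W,R\rangle$ with $W\neq\varnothing$ and $R\subseteq W^2$. A *probabilistic frame* adds a Boolean algebra $X$ and, for each $w\in W$, a finitely additive probability measure $\mu_w$ on $X$.

These are the sample-independent frames of [14]. For classes closed under disjoint unions, requiring $X\subseteq 2^W$ would make no difference. Only a finite subalgebra matters for a given formula, and $W$ can be enlarged by adding copies.

A *walk of length $n$* is a sequence $w_0Rw_1R\cdots Rw_n$, with repetitions allowed; we then write $w_0R^nw_n$. A *homomorphism* is a map that preserves edges. A frame is *endless* if every state has a predecessor and a successor.

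**Definition 2 (Horn classes).** A *Horn class* is a non-empty class $\mathbb F$ of frames defined by finitely many sentences $\forall\bar x\,(A_1\wedge\dots\wedge A_n\to B)$. Here $n\ge0$, each $A_i$ is an atom $xRy$ or $x=y$, and $B$ is an atom or $\bot$.

Horn classes are closed under induced subframes.

**Definition 3 (Kinds).** The *$(i,j)$-rule* says that $zR^ix$ and $zR^jy$ imply $xRy$. Let $\mathrm{Rules}(\mathbb F)$ be the set of pairs $(i,j)\in\mathbb N^2$ whose rule holds in every endless member of $\mathbb F$. A *shortcut* is a pair $(0,j)\in\mathrm{Rules}(\mathbb F)$ with $j\geq2$. The class $\mathbb F$ is

- *merging* if $(1,2)\in\mathrm{Rules}(\mathbb F)$;
- *tree-like* if it is not merging and has no shortcut;
- *transitive-like* if it is not merging and has a shortcut.

**Example 1.** The $(1,2)$-rule says that states with a common predecessor have the same successors. It holds in Euclidean frames, which model belief and knowledge, and for partial functions, which model deterministic actions. These classes are merging. So is every Horn class without endless members.

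**Example 2.** The classes of all frames, of reflexive frames, of symmetric frames, and of reflexive symmetric frames are tree-like. Each contains $\mathbb Z$ with the relation $|m-n|\le1$, which violates the $(1,2)$-rule and every $(0,j)$-rule with $j\ge2$.

Let $T$ be the connected tree in which every node has one parent and countably infinitely many children. Its edges lead from parents to children. The *shape* of a pair $(x,y)$ is the pair of distances to $x$ and to $y$ from their nearest common ancestor, where every node counts as its own ancestor.

**Example 3.** Transitive frames, preorders, partial orders and strict partial orders form transitive-like classes. Each has the shortcut $(0,2)$. Each also contains $T$ ordered by strict or non-strict ancestry, and this frame violates the $(1,2)$-rule.

Fix a Horn class $\mathbb F$. Suppose that a frame $G$ has a homomorphism into a member of $\mathbb F$. Put $xR^*y$ if $h(x)Rh(y)$ for all homomorphisms $h$ from $G$ into members of $\mathbb F$. Put $x\approx y$ if $h(x)=h(y)$ for all such $h$. We call $(R^*,\approx)$ the *closure* of $G$.

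**Lemma 1.** The relation $R^*$ contains the edges of $G$, the relation $\approx$ is a congruence for $R^*$, and the quotient frame belongs to $\mathbb F$. Endomorphisms of $G$ preserve $R^*$ and $\approx$.

*Proof.* Suppose the premises of a defining sentence hold of a tuple, with $R^*$ for $R$ and $\approx$ for equality. Then they hold of its image under every $h$, and so does the conclusion. The conclusion is therefore not $\bot$, and it holds of the tuple itself. The other claims are immediate from the definition. ∎

A state is *$c$-inner* if some walk of length $c$ ends in it and some walk of length $c$ starts in it.

**Lemma 2.** If $(i,j)\in\mathrm{Rules}(\mathbb F)$, then for all sufficiently large $c\ge1$ the $(i,j)$-rule holds in every member of $\mathbb F$ for $c$-inner states $z,x,y$.

*Proof.* Otherwise, compactness gives a member of $\mathbb F$ with a violation $z,x,y$, an infinite walk into $z$, and infinite walks out of $x$ and $y$. These three walks and the walks from $z$ to $x$ and $y$ induce an endless subframe that violates the rule. ∎

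**Lemma 3.** If $\mathbb F$ is tree-like, then $\mathrm{Rules}(\mathbb F)\subseteq\{(0,0),(0,1),(1,0)\}$. If it is transitive-like, then $\mathrm{Rules}(\mathbb F)\subseteq\{0\}\times\mathbb N$. In both cases $\mathbb F$ contains the frame $T_{\mathbb F}$ on $T$ whose edges are the pairs with shape in $\mathrm{Rules}(\mathbb F)$.

*Proof.* Suppose $(i,j)\in\mathrm{Rules}(\mathbb F)$ with $i\ge1$ and $i+j\ge2$. In an endless member of $\mathbb F$, let $zR^juR^{i-1}x$ and $zR^ivR^jy$. The rule gives $vRu$, so $vR^ix$, and a second application gives $xRy$. Hence $(i+j-1,i+j)\in\mathrm{Rules}(\mathbb F)$. In endless frames the $(m+1,n+1)$-rule implies the $(m,n)$-rule, by passing to a predecessor of $z$. Thus $\mathbb F$ is merging.

For a non-merging class, this leaves only the pairs $(0,j)$ and $(1,0)$. The latter expresses symmetry, which would turn a shortcut $(0,j)$ into $(j,0)$. Both inclusions follow.

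A non-merging class has an endless member. Let $(x,y)$ have shape $(i,j)$. Whenever $z'R^ix'$ and $z'R^jy'$ in an endless frame, the two walks extend to a homomorphism from $T$ sending $x,y$ to $x',y'$. Conversely, every homomorphic image of $T$ induces an endless subframe. So in the closure of $T$ we have $xR^*y$ exactly when $(i,j)\in\mathrm{Rules}(\mathbb F)$.

Suppose $x\approx y$ with $x\ne y$. By symmetry we may assume $i\ge1$. Take a child $y'$ of $y$ that is not an ancestor of $x$. Then $xR^*y'$, although the shape $(i,j+1)$ has been excluded. Hence $\approx$ is the identity, and Lemma 1 applies. ∎

*Remark 1.* Studying Horn conditions through closures of trees, and treating states near the ends of walks separately, are ideas from the classical classifications [12, 18]. Lemmas 1–3 adapt them to our needs. Classically, **K** and **K4** have the same complexity. Here, shortcuts mark the boundary of decidability among non-merging classes.

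## 3 Modal many-valued probabilistic logic

**Definition 4 (Language and semantics).** The language $\mathcal L_{\Pr}$ of [14] is given by

$$\phi::=\Pr(\alpha)\mid\tfrac12\mid\neg\phi\mid\phi\to\phi\mid\phi\bullet\phi\mid\phi\to_\Pi\phi\mid\Box\phi,$$

where $\alpha$ is a Boolean term. A *model* is a probabilistic frame with an interpretation $E$ of Boolean terms in $X$. We write $\phi(w)\in[0,1]$ for the value of $\phi$ at $w$. The constant denotes itself, and

$$\Pr(\alpha)(w)=\mu_w(E(\alpha)),\qquad(\Box\phi)(w)=\inf\{\phi(w'):wRw'\},$$

with $\inf\varnothing=1$. The connectives act by $\neg a=1-a$, $a\to b=\min(1,1-a+b)$ and $a\bullet b=ab$. The value of $a\to_\Pi b$ is $1$ if $a\le b$, and $b/a$ otherwise.

We use the abbreviations $1=\frac12\to\frac12$, $0=\neg1$ and

$$\phi\oplus\psi=\neg\phi\to\psi,\quad\phi\odot\psi=\neg(\phi\to\neg\psi),\quad\Diamond\phi=\neg\Box\neg\phi,\quad\triangle\phi=\neg\phi\to_\Pi0.$$

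Thus $\oplus$ is truncated addition. The formula $\triangle\phi$ has value $1$ if $\phi$ does, and value $0$ otherwise. The minimum of $\phi$ and $\psi$ is $\phi\odot(\phi\to\psi)$.

The *additive language* $\mathcal L_\triangle$ is built from the atoms $\Pr(\alpha)$ and rational constants in $[0,1]$, written in binary, using $\neg,\to,\triangle,\Box$. It translates into $\mathcal L_{\Pr}$ in polynomial time. Dyadic constants are obtained by Horner's rule, and $m/n$ is $(n/2^k)\to_\Pi(m/2^k)$ for $n\le2^k$.

**Definition 5 (Entailment).** For finite $\Gamma$, we write $\Gamma\models_{\mathbb F}\chi$ if, in every model on a frame in $\mathbb F$, the formula $\chi$ has value $1$ at each state where all members of $\Gamma$ have value $1$. A formula is *satisfiable over $\mathbb F$* if it has value $1$ at some state of such a model. Restricting to finitely branching frames gives $\models^{\rm fb}_{\mathbb F}$ and *fb-satisfiability*.

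The restriction changes the logic, as noted in [15, 17]. For instance, $\triangle\Diamond\Pr(p)\odot\neg\Diamond\triangle\Pr(p)$ is satisfiable on an infinite **S5** frame, but on no finitely branching frame.

**Proposition 1.** Let $\mathbb F$ be a Horn class.

1. In either language, non-entailment and satisfiability over $\mathbb F$ are polynomially equivalent. The same holds for their finitely branching versions.
2. A formula satisfiable over $\mathbb F$ is satisfiable on a countable member of $\mathbb F$. An fb-satisfiable one is satisfiable on a finite member.

*Proof.* For (1), $\Gamma$ fails to entail $\chi$ iff $\neg\triangle\chi\odot\bigodot_{\phi\in\Gamma}\phi$ is satisfiable, and $\phi$ is satisfiable iff it does not entail $0$.

For (2), start from a satisfying state. For each state obtained and each subformula $\Box\psi$, add countably many successors approaching the infimum. The resulting induced submodel preserves the values of subformulas. In the finitely branching case, keep the states within $d$ steps, where $d$ is the modal depth. ∎

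## 4 Expressivity

A *register* is an atom $\Pr(p)$ with its own propositional variable $p$. By taking product measures, we can give finitely many new registers arbitrary values at every state.

The formula $\triangle(\phi\to\psi)$, written $\phi\le\psi$, is *crisp*: its values are $0$ and $1$. On crisp formulas we write $\wedge,\vee$ for $\odot,\oplus$. These connectives, $\neg$ and the modalities behave classically on crisp formulas, so we can also express $\phi<\psi$ and $\phi=\psi$. We write $mx$ for $x\oplus\dots\oplus x$ with $m$ summands.

For crisp $g$, put $[g]\phi=\Box(g\to\phi)$ and $\langle g\rangle\phi=\Diamond(g\odot\phi)$. These are the infimum and supremum of $\phi$ over the successors satisfying $g$. The formula

$$\mathrm{copy}_g(u,v)=(v\le[g]u)\wedge(\langle g\rangle u\le v)$$

says that the value of $u$ at every such successor is the present value of $v$. We apply it to tuples componentwise.

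**Proposition 2.** Over the class of all frames, satisfiability and fb-satisfiability in $\mathcal L_\triangle$ are NEXP-hard.

*Proof.* We reduce from the following NEXP-complete tiling problem [6]. The input lists tiles $0,\dots,B-1$, relations $\mathrm{Hor}$ and $\mathrm{Ver}$ on them, and initial tiles $a_0,\dots,a_{n-1}$, with $n\ge1$. Put $N=2^n$. The question is whether the initial tiles extend to $a_0,\dots,a_{N^2-1}$ so that $(a_m,a_{m+1})\in\mathrm{Hor}$ for $m\not\equiv-1\pmod N$ and $(a_m,a_{m+N})\in\mathrm{Ver}$ for $m<N^2-N$.

A *configuration* is a tuple $s=(x,y,z,\mathit{col},\mathit{row})$. Let $\mathrm{dig}(x)=\lfloor Bx\rfloor$. The relation $\rho(s,s')$ requires the following.

- We have $x,y<1$ and $z'=z$, and $x',y'$ are the fractional parts of $Bx,By$.
- If $\mathit{col}\ne1-1/N$, then $(\mathit{col}',\mathit{row}')=(\mathit{col}\oplus1/N,\mathit{row})$ and $(\mathrm{dig}(x),\mathrm{dig}(x'))\in\mathrm{Hor}$. Otherwise $(\mathit{col}',\mathit{row}')=(0,\mathit{row}\oplus1/N)$.
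- If $\mathit{row}\ne1-1/N$, then $(\mathrm{dig}(x),\mathrm{dig}(y))\in\mathrm{Ver}$.
- If $(\mathit{col},\mathit{row})=(0,1/N)$, then $x=z$.
- If $(\mathit{col},\mathit{row})=(m/N,0)$ with $m<n$, then $\mathrm{dig}(x)=a_m$.

A crisp formula of polynomial size expresses $\rho$ using auxiliary registers. Digits are tested by comparison with constants. The condition on $x,x'$ is $(h<1/B)\wedge\bigvee_{a<B}(x=a/B\oplus h)\wedge(x'=Bh)$, and the condition on $y,y'$ is similar.

Consider a $\rho$-sequence $s_0,\dots,s_{N^2}$ starting with $y=z$ and $\mathit{col}=\mathit{row}=0$. It has $y_0=x_N$, hence $y_m=x_{m+N}$, so the digits of the $x_m$ form a tiling. Conversely, a tiling gives such a sequence, with $x_m=\sum_{m\le i<N^2}a_iB^{m-i-1}$ and $y_m=x_{m+N}$.

We describe the sequence by repeated halving, as in Savitch's theorem [21]. Take three tuples of registers $s,s',s''$ and a crisp test $g$ on a new register. Put

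$$\mathrm{Split}=\Diamond g\wedge\Diamond\neg g\wedge\mathrm{copy}_g\big((s,s''),(s,s')\big)\wedge\mathrm{copy}_{\neg g}\big((s,s''),(s',s'')\big).$$

Our formula is the conjunction of the starting condition on $s$, the formulas $\Box^t\mathrm{Split}$ for $t<2n$, and $\Box^{2n}\rho(s,s'')$. Suppose it holds at $w$. By downward induction on $t$, at the end of every walk of length $t$ from $w$, the values of $s$ and $s''$ are linked by $2^{2n-t}$ steps of $\rho$. The case $t=0$ gives a tiling. Conversely, a suitable $\rho$-sequence gives a model on the binary tree of depth $2n$. ∎

*Remark 2.* By Propositions 1 and 2, the PSPACE upper bound in the main theorem of [14] would imply PSPACE = NEXP. The procedure given there solves the inequalities of one state at a time and then discards them. However, the modal tableau rules pass variables from a state to its successors, and systems that share variables can be separately solvable without having a joint solution. For comparison, tableaux for Łukasiewicz description logic give a NEXP upper bound [16].

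**Proposition 3.** Let $\mathbb F$ be tree-like. In either language, satisfiability over $\mathbb F$ is polynomially equivalent to satisfiability over all frames. The same holds for fb-satisfiability.

*Proof.* Let $\phi$ have modal depth $d$ and set of subformulas $\Sigma$. All constructions below preserve finite branching.

*From all frames to $\mathbb F$.* Let $g_t$ say that a new register equals $t/(d+1)$. Obtain $\phi^\sharp$ by replacing each box that lies under exactly $t$ other boxes by $[g_{t+1}]$.

A model of $\phi^\sharp$ gives a model of $\phi$ on $W\times\{0,\dots,d\}$, in which $(w,t)$ sees $(w',t+1)$ when $wRw'$ and $g_{t+1}$ holds at $w'$. Conversely, unravel a countable model of $\phi$ to depth $d$ and embed the tree in $T$. Take the induced subframe of $T_{\mathbb F}$, and make $g_t$ true at depth $t$. By Lemma 3, the only extra edges are loops and edges to parents, which the guards exclude.

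*From $\mathbb F$ to all frames.* A *decorated tree* is a rooted tree of finite depth with two bits at each node. The bits indicate whether to add a loop and whether to add an edge to the parent, so a decorated tree determines a frame.

Let $m\ge1$ bound the number of variables in the sentences defining $\mathbb F$. The *type* of a decorated tree is its first-order theory of quantifier rank $m$, with a predicate for the root. There are finitely many types, and the type determines whether the frame is in $\mathbb F$. Suppose that each type occurring among the immediate subtrees occurs at least $m$ times. By the usual composition of Ehrenfeucht–Fraïssé strategies, the type of the tree is then a function $F(\beta,S)$ of the root's bits $\beta$ and the set $S$ of those types. The finite table $F$ depends only on $\mathbb F$.

Use crisp tests $\mathit{lp},\mathit{bk}$ for the bits, a register $\mathit{tp}$ for the type, and registers $v_\psi,u_\psi$ for $\psi\in\Sigma$. At the root, the formula $\phi^\flat$ requires $\Box^{d+1}0$, $\neg\mathit{bk}$, $v_\phi=1$, and that $\mathit{tp}$ codes a type whose frames are in $\mathbb F$. At every state within $d$ steps, it requires that

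- $\mathit{tp}$ codes $F(\beta,S)$, where $S$ is the set of types coded at the successors;
- $v_\psi=\psi$ for atoms and constants, and the $v_\psi$ respect the propositional connectives;
- $\mathrm{copy}_1(u_\psi,v_\psi)$ holds for $\psi\in\Sigma$;
- $v_{\Box\psi}=\min(\Box v_\psi,\ \mathit{lp}\to v_\psi,\ \mathit{bk}\to u_\psi)$ for $\Box\psi\in\Sigma$.

This formula has polynomial size. Given a model of $\phi^\flat$, unravel it, repeating every successor $m$ times. By induction from the leaves, $\mathit{tp}$ records the true types, so the decorated frame is in $\mathbb F$. By induction on $\psi$, the register $v_\psi$ holds the value of $\psi$ on that frame.

Conversely, take a countable model of $\phi$ over $\mathbb F$. Unravel it to depth $d$, repeating every successor $m$ times, and form the closure of this tree. The tree embeds in $T_{\mathbb F}$, so $\approx$ is the identity and $R^*$ adds only loops and edges to parents. Automorphisms preserve $R^*$, so repeated subtrees are decorated alike.

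The children of a node of depth $t<d$ cover the successors of its image in the original model. Its other $R^*$-successors have depth at most $t$ and also map to successors of its image. By induction on subformulas, those of modal depth at most $d-t$ keep their values at depth $t$. Now record the bits, types and values in the registers, and remove the added edges. This gives a model of $\phi^\flat$. ∎

Transitive-like classes can encode computations. A *machine* has finitely many control states, including distinct states $q_{\rm in}$ and $q_{\rm halt}$, and two counters. A transition $(q,Z,\kappa_1,\kappa_2,q')$ applies in state $q\ne q_{\rm halt}$ when $Z\subseteq\{1,2\}$ is the set of counters equal to zero. It adds $\kappa_i\in\{-1,0,1\}$ to counter $i$, where $\kappa_i\ge0$ for $i\in Z$, and enters $q'$. By inserting intermediate states we may assume $q'\ne q$.

Runs start at $(q_{\rm in},0,0)$. A run is *halting* if it reaches $q_{\rm halt}$, and *recurring* if it visits $q_{\rm in}$ infinitely often. Existence of a halting run is $\Sigma^0_1$-hard [19]. Existence of a recurring run is $\Sigma^1_1$-hard [2], and remains so after all transitions into $q_{\rm halt}$ are deleted.

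**Proposition 4.** If $\mathbb F$ is transitive-like, then satisfiability in $\mathcal L_\triangle$ over $\mathbb F$ is $\Sigma^1_1$-hard, and fb-satisfiability is $\Sigma^0_1$-hard.

*Proof.* Given a machine, we construct a formula that is satisfiable iff there is a halting or recurring run, and fb-satisfiable iff there is a halting run.

Fix a shortcut $(0,j)$ and a constant $c$ from Lemma 2. Identify control states with distinct rationals in $[0,1]$. Use a register $\mathit{st}$ and registers $x_i,y_i$ for $0\le i\le3$. Put $g_q=(\mathit{st}=q)\wedge\Diamond^c1$. For a transition $\tau=(q,Z,\kappa_1,\kappa_2,q')$, let $\mathrm{Step}_\tau$ say:

1. $\mathit{st}=q$, and for $i=1,2$ we have $3x_0\le4x_i$ iff $i\in Z$;
2. $2y_0=x_0$, and $2^{1+\kappa_i}y_i=x_i$ for $i=1,2$;
3. $0<y_3\le x_3\le x_0$, and $y_3=x_3$ unless $q=q_{\rm in}$;
4. $\langle g_{q'}\rangle x_i\le y_i$ for all $i$, and $\bigoplus_iy_i\le\langle g_{q'}\rangle\bigoplus_ix_i$.

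Put $\mathrm{Step}=(\mathit{st}=q_{\rm halt})\vee\bigvee_\tau\mathrm{Step}_\tau$. Our formula is

$$(\mathit{st}=q_{\rm in})\wedge\bigwedge_i(x_i=\tfrac14)\wedge\bigwedge_{t\le c+j}\Box^t\mathrm{Step}.$$

Let $(q_m,n_{1,m},n_{2,m})_m$ be a halting or recurring run. Place it along a downward path of $T_{\mathbb F}$. At position $m$, set

$$\mathit{st}=q_m,\qquad x_0=2^{-m-2},\qquad x_i=2^{-m-2-n_{i,m}}\ \ (i=1,2),\qquad x_3=2^{-m'-2},$$

where $m'\ge m$ is least with $q_{m'}\in\{q_{\rm in},q_{\rm halt}\}$. Let $y_i$ be the next value of $x_i$, or $0$ at a halting position. If the run halts, append $c$ further positions with the same values as the last.

The path induces a member of $\mathbb F$, which is finite for a halting run. Position $m$ sees $m+1$ and no earlier position. At a non-halting position $m$, the guard $g_{q_{m+1}}$ fails, and it holds at $m+1$. All $x_i$ are non-increasing, so the suprema in (4) are attained at $m+1$. Hence the formula holds at position $0$.

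Conversely, let the formula hold at $w_0$ in a model over $\mathbb F$. Suprema need not be attained, so we allow errors. Put $\eta_m=2^{-m-5}$ and $\pi_m=\prod_{l<m}(1-\eta_l)\ge15/16$. We build a walk $w_0,w_1,\dots$ and a run with these invariants:

- $\mathit{st}(w_m)=q_m$, and $g_{q_m}$ holds at $w_m$ if $m\ge1$;
- $0<x_i(w_m)\le1/4$ for all $i$;
- $\pi_m\le2^{m+2+n_{i,m}}\,x_i(w_m)\le1$ for $i\le2$, where $n_{0,m}=0$.

Suppose $w_m$ has been chosen. The states $w_c,\dots,w_m$ are $c$-inner. By Lemma 2 and induction on $l$, the state $w_c$ sees every $w_{c+1+l(j-1)}$ chosen so far. Hence $w_m$ is within $c+j$ steps of $w_0$, and it satisfies Step.

If $q_m=q_{\rm halt}$, we stop. Otherwise some $\mathrm{Step}_\tau$ holds at $w_m$, and the bound $1/4$ ensures that no relevant sum is truncated. For $i=1,2$, the ratio $x_i/x_0$ is at least $15/16$ if $n_{i,m}=0$, and at most $8/15$ otherwise. By (1), $\tau$ is applicable.

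By (4), every successor satisfying $g_{q'}$ has $x_i\le y_i(w_m)$ for all $i$. Over these successors, $\sum_ix_i$ comes arbitrarily close to $\sum_iy_i(w_m)$. Each $y_i(w_m)$ is positive, so one of these successors, $w_{m+1}$, satisfies

$$(1-\eta_m)\,y_i(w_m)\le x_i(w_{m+1})\le y_i(w_m)\quad\text{for all }i.$$

Extending the run by $\tau$ maintains the invariants.

Suppose the run is infinite. If it visited $q_{\rm in}$ only finitely often, then by (3) the values of $x_3$ would be bounded away from zero. This contradicts $x_3\le x_0\to0$, so the run is recurring. Moreover, the $w_m$ are distinct because $x_0$ strictly decreases. Thus $w_c$ has infinitely many successors, and on a finitely branching frame the run must halt. ∎

## 5 Decidability and complexity

The class ∃ℝ consists of the problems that reduce in polynomial time to the existential theory of the reals, and ∀ℝ consists of their complements. It equals nondeterministic polynomial time on a real RAM [7]. Its succinct analogue succ-∃ℝ equals nondeterministic exponential time on a real RAM, and lies between NEXP and EXPSPACE [4].

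We will describe infinite models by sentences over the reals with a quantifier for limits. We first show how to remove that quantifier.

Following [5], $\mathsf H\delta\,\theta$ means that $\theta$ holds for all sufficiently small $\delta>0$. For a tuple $\delta=(\delta_1,\dots,\delta_m)$, we write $\mathsf H\delta$ for $\mathsf H\delta_1\cdots\mathsf H\delta_m$. Order exponent vectors lexicographically, comparing the exponent of $\delta_m$ first. The *dominant term* of a non-zero polynomial in $\delta$ is the term with the least exponent vector. For quantifier-free $\theta$, the formula $\mathsf H\delta\,\theta$ holds iff $\theta$ is true when every non-zero polynomial is given the sign of its dominant coefficient. This follows by eliminating $\mathsf H\delta_m,\mathsf H\delta_{m-1},\dots$ in turn.

For a real closed field $K$, let $K\langle\delta\rangle=K\langle\delta_1\rangle\cdots\langle\delta_m\rangle$ be the iterated field of algebraic Puiseux series [3, §2.6]. It is real closed, and in it a polynomial in $\delta$ over $K$ has the sign of its dominant coefficient. By quantifier elimination, $\mathsf H\delta\,\theta$ holds in $K$ iff $\theta(\delta)$ holds in $K\langle\delta\rangle$. An element is *$K$-infinitesimal* if its absolute value is below every positive element of $K$. Every element of the unit interval of $K\langle\delta\rangle$ differs by a $K$-infinitesimal from a unique element of the unit interval of $K$.

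The quantifiers $\exists$ and $\mathsf H$ do not commute, as the formula $x=\delta$ shows. They can, however, be exchanged if we test several scales at once. The idea is related to Koiran's elimination of generic quantifiers [13] and to the approximations of Gabrielov and Vorobjov [9].

**Lemma 4.** Let $C(x,\delta)$ be a formula of ordered fields with real parameters, where $x$ ranges over $[0,1]^n$. Suppose that for each $\delta$ it defines a closed set of points $x$. Then

$$\exists x\,\mathsf H\delta\,C(x,\delta)\iff\mathsf H\delta^0\cdots\mathsf H\delta^n\,\exists x\bigwedge_{j=0}^nC(x,\delta^j),$$

where $\delta^0,\dots,\delta^n$ are disjoint copies of the tuple $\delta$.

*Proof.* From left to right, use the same $x$ for every $j$.

For the converse, put $K_0=\mathbb R$ and $K_{j+1}=K_j\langle\delta^j\rangle$. Take $x$ over $K_{n+1}$ satisfying all the $C(x,\delta^j)$. For $j\le n+1$, let $x^j$ be the point over $K_j$ that differs from $x$ by $K_j$-infinitesimals. Put

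$$I_j=\{f\in\mathbb R[X_1,\dots,X_n]:f(x^j)=0\}.$$

For a real polynomial $f$, the difference $f(x^{j+1})-f(x^j)$ is $K_j$-infinitesimal. Hence $I_{n+1}\subseteq\dots\subseteq I_0$. These are $n+2$ prime ideals in a ring of Krull dimension $n$, so $I_{j+1}=I_j$ for some $j\le n$.

We claim that $C(x^{j+1},\delta^j)$ holds. Otherwise closedness, transferred to $K_{j+1}$, gives a ball around $x^{j+1}$, with positive radius in $K_{j+1}$, on which $C(\cdot,\delta^j)$ fails. By model completeness it also fails on that ball over $K_{n+1}$. But the ball contains $x$.

Now write $C$ without quantifiers, and let $g=\sum_\alpha g_\alpha(X)\delta^\alpha$ be one of its polynomials. Since $I_j=I_{j+1}$, the same coefficients $g_\alpha$ vanish at $x^j$ and at $x^{j+1}$. If all vanish, then $g$ is zero at both points. Otherwise let $\alpha$ be least with $g_\alpha(x^j)\ne0$. Both $g(x^{j+1},\delta^j)/(\delta^j)^\alpha$ and $g(x^j,\delta^j)/(\delta^j)^\alpha$ differ from $g_\alpha(x^j)$ by $K_j$-infinitesimals, so they have the same sign.

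Therefore $C(x^j,\delta^j)$ holds. As $x^j$ lies over $K_j$, the sentence $\exists x\,\mathsf H\delta\,C$ holds in $K_j$, and hence in $\mathbb R$. ∎

**Definition 6 (Limit sentences).** A *limit sentence of height $k$* has the form

$$\exists X_0\,\mathsf H\varepsilon_1\,\exists X_1\cdots\mathsf H\varepsilon_k\,\exists X_k\ M.$$

The variables in $X_i$ range over $[0,1]$ and are said to have *rank $i$*. The matrix $M$ is a positive Boolean combination of inequalities $f\ge0$ and $f>0$, with $f$ an integer polynomial of degree at most two.

**Lemma 5.** A limit sentence of length $L$ and height $k$ can be converted in time $L^{O(k+1)}$ into an equivalent existential sentence over the reals. If the matrix is linear, the resulting sentence is linear.

*Proof.* Replace every $f>0$ by $f\ge\varepsilon_{k+1}$, and put $\mathsf H\varepsilon_{k+1}$ directly before the matrix. Then work outwards, keeping the processed part in the form $\mathsf H\delta\,C$. Here $C$ consists of existential quantifiers over $[0,1]$ followed by a positive combination of non-strict inequalities. Such a formula defines a closed set, because projections along compact factors are closed maps.

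Lemma 4, with the other free variables as parameters, moves the next block $\exists X_i$ inside. The quantifier $\mathsf H\varepsilon_i$ then joins the prefix. Each of the $k+1$ steps multiplies the number of symbols by $O(L)$. We obtain a sentence $\mathsf H\delta\,C(\delta)$ of length $S=L^{O(k+1)}$.

We remove the leading quantifiers by substituting small numbers, as in [5]. By [3, Theorem 14.16], an existential formula of length $S$ with quadratic atoms has a quantifier-free equivalent whose integer polynomials have degrees and coefficient bit sizes at most $2^{S^{O(1)}}$. We need only this bound, not the formula itself. Choose a power of two $D=2^{S^{O(1)}}$ so that each of these polynomials has degree below $D$, and the absolute values of its coefficients sum to less than $2^D$. Put

$$\delta_1=2^{-D},\qquad\delta_{i+1}=\delta_i^D.$$

Every non-dominant monomial is then at most $2^{-D}$ times the dominant one. Each polynomial therefore has the sign of its dominant coefficient, so $\mathsf H\delta\,C$ is equivalent to $C$ at these values. They are definable from $1/2$ by polynomially many squarings.

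In the linear case, $C$ is equivalent to a disjunction of formulas $\exists y\,(Ay\le B\delta+b)$, each of size polynomial in $S$. By Farkas' lemma, such a formula holds iff $\lambda(B\delta+b)\ge0$ for every extreme ray $\lambda$ of the cone $\{\lambda\ge0:\lambda A=0\}$. By Cramer's rule, these rays have integer generators of polynomial bit size. The preceding argument now works with the explicit constants $\delta_i=2^{-iD}$, for some $D=S^{O(1)}$. ∎

We next describe models by finite objects, similar to the tree-models of graph theory [10]. Fix a formula $\phi$, with set of subformulas $\Sigma$ and modal depth $d$.

For finite sequences $s,s'$ of natural numbers, let $\mathrm{cp}(s,s')$ be the length of their longest common prefix, and let $s|\ell$ be the prefix of $s$ of length $\ell$. A *tree map* is a map on such sequences that preserves lengths and the prefix relation.

**Definition 7 (Templates).** A *template of height $k$* consists of

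- a finite set $P$ of *symbols*, with a root $p_0$;
- *ranks* $r(p)\in\{0,\dots,k\}$ and *budgets* $b(p)\in\{0,\dots,d\}$, with $r(p_0)=0$ and $b(p_0)=d$;
- *thresholds* $e(p,q),e'(p,q)\in\{0,\dots,\min(r(p),r(q))\}\cup\{\infty\}$;
- a partial map assigning a *witness* in $P$ to pairs $(p,\Box\psi)$ with $\Box\psi\in\Sigma$.

Its *points* are the pairs $(p,s)$ with $s\in\mathbb N^{r(p)}$. We put $(p,s)R(q,s')$ iff $\mathrm{cp}(s,s')\ge e(p,q)$, and define $\approx$ from $e'$ in the same way. A symbol $p$ is *blind* if $e(p,q)=\infty$ for all $q$. Writing $r^-(q)=\max(r(q)-1,0)$, we require:

- **(T1)** $\approx$ is a congruence for $R$, and the quotient frame is in $\mathbb F$.
- **(T2)** If $e(p,q)<\infty$, then $b(q)\ge b(p)-1$.
- **(T3)** If $q$ is a witness of $p$, then $e(p,q)\le r^-(q)\le r(p)$. If $b(p)>0$, then $p$ is blind or has a witness for every $\Box\psi\in\Sigma$.

Condition (T1) is universal, with a fixed number $m$ of variables. Bijective tree maps preserve $R$ and $\approx$ in both directions, and can move any $m$ points to points whose entries are all below $m$. So it suffices to check (T1) on at most $|P|m^k$ points.

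For a tuple $v=(v^\psi)_{\psi\in\Sigma}$, let $\mathrm{Loc}(v)$ say that $v$ respects the constants and propositional connectives, and that a single measure gives its values on the probabilistic atoms. If there are $n$ such atoms, Carathéodory's theorem lets us take a measure supported on $n+1$ Boolean assignments, as in [8]. Introduce variables for the bits and weights of these assignments. For each atom and assignment, introduce a variable that equals the weight if the assignment satisfies the atom's Boolean term, and zero otherwise. This makes Loc an existential formula of polynomial size. It is quadratic for $\mathcal L_{\Pr}$ and linear for $\mathcal L_\triangle$.

For a template $\tau$, the limit sentence $\Theta_\tau$ has a tuple $v_p$ of rank $r(p)$ for each symbol $p$. Its matrix is the conjunction of the conditions below. Each instance uses its own new variable $y$, and $\varepsilon_0$ stands for $0$.

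- **(a)** $v_{p_0}^\phi=1$, and $\mathrm{Loc}(v_p)$ for all $p$, with auxiliary variables of rank $r(p)$.
- **(b)** $v_p^{\Box\psi}\le y\le v_q^\psi$ whenever $e(p,q)<\infty$, with $y$ of rank $e(p,q)$.
- **(c)** $v_p^\psi=y=v_q^\psi$ whenever $e'(p,q)<\infty$, with $y$ of rank $e'(p,q)$.
- **(d)** $v_p^{\Box\psi}=y$ and $v_q^\psi\le y+\varepsilon_{r(q)}$ whenever $q$ is the witness for $(p,\Box\psi)$, with $y$ of rank $r^-(q)$.
- **(e)** $v_p^{\Box\psi}=1$ whenever $p$ is blind and $b(p)>0$.

Increasing any $\varepsilon_i$ preserves the truth of the matrix. Thus $\mathsf H\varepsilon_i$ may be read as "for $\varepsilon_i=2^{-n}$ and all $n\in\mathbb N$". So $\Theta_\tau$ is true iff each variable of rank $i$ can be interpreted as a function $\mathbb N^i\to[0,1]$ such that the matrix holds along every $s\in\mathbb N^k$, with $\varepsilon_i=2^{-s_i}$.

**Lemma 6.** If $\Theta_\tau$ is true, then $\phi$ is satisfiable over $\mathbb F$. If moreover $\tau$ has height $0$, then $\phi$ is satisfiable on a finite member of $\mathbb F$.

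*Proof.* Take functions as above and use the quotient frame, which is finite for height $0$. By (c), the vector $v_p(s)$ depends only on the $\approx$-class of $(p,s)$. By (a), we can give each class a measure on the Boolean assignments that yields these values on the atoms.

We show by induction that each $\psi\in\Sigma$ of modal depth at most $b(p)$ has value $v_p^\psi(s)$ at the class of $(p,s)$. Only the case $\Box\psi$ needs attention. If $p$ is blind, use (e). Otherwise (T2) makes the induction hypothesis available at all successors, and (b) shows that $v_p^{\Box\psi}(s)$ is a lower bound for $\psi$ there.

Let $q$ be the witness and $\ell=r^-(q)$. If $r(q)=0$, then by (T3) and (d) the only point of $q$ is a successor attaining the bound. Otherwise, for every $n$, the point $(q,(s|\ell)n)$ is a successor at which $\psi$ exceeds the bound by at most $2^{-n}$. In both cases the bound is the infimum. ∎

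**Lemma 7.** Let $\phi$ be satisfiable over $\mathbb F$.

1. If $\mathbb F$ is tree-like, then $\Theta_\tau$ is true for a template of height at most $d$ with at most $(|\Sigma|+1)^d$ symbols.
2. If $\mathbb F$ is merging, then $\Theta_\tau$ is true for a template of height $O(1)$ with $|\Sigma|^{O(1)}$ symbols. The constants depend only on $\mathbb F$.

In both cases, height $0$ suffices if $\phi$ is fb-satisfiable over $\mathbb F$.

*Proof.* Take a model over $\mathbb F$ with $\phi(w_0)=1$. We choose symbols, witnesses and maps $f_p:\mathbb N^{r(p)}\to W$, starting with $f_{p_0}=w_0$. Let $\epsilon(s')=2^{-n}$ if $s'$ ends in $n$, and let $\epsilon(s')=0$ if $s'$ is empty. We maintain the following condition.

**(W)** If $q$ is the witness for $(p,\Box\psi)$, then $r^-(q)\le r(p)$, and whenever $\mathrm{cp}(s,s')\ge r^-(q)$ we have

$$f_p(s)\,R\,f_q(s')\quad\text{and}\quad\psi(f_q(s'))\le(\Box\psi)(f_p(s))+\epsilon(s').$$

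Call $p$ *finished* if it has all its witnesses, or if no $f_p(s)$ has a successor. Symbols also receive *levels* $\lambda(p)$, with $\lambda(p_0)=0$.

*Step 1: making choices uniform.* At any stage, we may assume that a given colouring of $\mathbb N^r$ with finitely many colours is constant. To see this, colour the shorter sequences, longest first, giving each a colour shared by infinitely many of its one-step extensions. Define a tree map $\sigma$ as follows. For $|s|<r$, let $\sigma(sn)$ be the $n$-th one-step extension of $\sigma(s)$, counting from $0$, that has the colour of the empty sequence. For $|s|\ge r$, put $\sigma(sn)=\sigma(s)n$.

The colouring is constant on $\sigma(\mathbb N^r)$. Since $\sigma$ never decreases an entry, replacing every $f_p$ by $f_p\circ\sigma$ preserves (W) and all error bounds. We use this finitely many times, so that each case distinction below is independent of $s$.

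If the states $f_p(s)$ have successors, we can create a *fresh witness* for $(p,\Box\psi)$. This is a new symbol $q$ of rank $r(p)+1$ and level $\lambda(p)+1$. We let $f_q(sn)$ be a successor of $f_p(s)$ at which $\psi$ is within $2^{-n}$ of the infimum.

*Step 2: tree-like classes.* Finish every symbol of level below $d$ using fresh witnesses. This gives the bounds in (1).

*Step 3: merging classes.* If there is a shortcut, fix one, say $(0,j)$. Choose $c$ by Lemma 2 for $(1,2)$ and for that shortcut. Write *inner* for $c$-inner, and call a state *late* if no walk of length $c$ starts in it. Successors of late states are late. Successors of inner states are inner or late.

Starting at the root, finish non-inner symbols using fresh witnesses, and pause at each inner symbol. A non-inner symbol of level at least $c$ is late. Hence all symbols created so far have rank below $2c$, and the inner ones have rank at most $c$.

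Let $u$ be one of these inner symbols. For $s\in\mathbb N^{r(u)}$, put $L_0(s)=\{f_u(s)\}$, and let $L_{t+1}(s)$ consist of the inner successors of members of $L_t(s)$. We claim that

$$\text{every member of }L_t(s)\text{ sees every member of }L_{t+1}(s).\tag{$*$}$$

This is clear for $t=0$. For $t>0$, take $x\in L_t(s)$ and $y\in L_{t+1}(s)$. By induction, any $z\in L_{t-1}(s)$ satisfies $zRx$ and $zR^2y$. Lemma 2 gives $xRy$.

If there is a shortcut, then $L_j(s)\subseteq L_1(s)$. When $L_j(s)$ is non-empty, applying $(*)$ to any of its members gives $L_{j+1}(s)=L_2(s)$.

Let $t_{\max}=j$ if there is a shortcut, and $t_{\max}=d$ otherwise. For each $1\le t\le t_{\max}$ with $L_t(s)\neq\varnothing$ and each $\Box\psi\in\Sigma$, create a symbol $(u,t,\psi)$ of rank $r(u)+1$ and level $\lambda(u)+t$. Its map sends $sn$ to a member of $L_t(s)$ at which $\psi$ is within $2^{-n}$ of its infimum over $L_t(s)$. We say that this symbol is in *layer $t$*, and that $u$ is in layer $0$. The rank does not grow with $t$.

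We now finish the symbols of all layers, except those of layer $d$ when there is no shortcut. Let $p$ be in layer $t$ and have successors, and let $\Box\psi\in\Sigma$. By $(*)$, the successors of a state of $p$ are the members of the corresponding set $L_{t+1}$, together with some late states. There are two cases.

- The set $L_{t+1}$ is non-empty, and the infimum of $\psi$ over it is the value of $\Box\psi$. Take $(u,t+1,\psi)$ as the witness, or $(u,2,\psi)$ if there is a shortcut and $t=j$. Condition (W) follows from $(*)$.
- Otherwise the infimum is approached by late successors. Create a fresh witness among them, and finish it and its descendants using fresh witnesses. This adds at most $c$ generations.

All ranks are at most $2c+1$, and there are $|\Sigma|^{O(c)}$ symbols.

In a finitely branching model, every infimum used in Steps 2 and 3 is attained. We then make the same constructions with exact choices, and give every symbol rank $0$.

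*Step 4: forming the template.* Let $G$ be the frame on the points $(p,s)$ whose edges are the pairs described in (W). The map $f(p,s)=f_p(s)$ is a homomorphism into our model. Let $(R^*,\approx)$ be the closure of $G$.

Every tree map induces an endomorphism of $G$. If $|s|=|t|$, $|s'|=|t'|$ and $\mathrm{cp}(s,s')\le\mathrm{cp}(t,t')$, then some tree map sends $s$ to $t$ and $s'$ to $t'$. By Lemma 1, the relations $R^*$ and $\approx$ are therefore given by thresholds, and (T1) holds.

If there is a shortcut, every symbol is finished, and we set all budgets to $d$.

Otherwise put $b(p)=\max(d-\lambda(p),0)$. Symbols of positive budget are finished, and every edge of $G$ raises the level by exactly one. Suppose an $R^*$-edge from a point of $p$ raised the level by some $j\ge2$. As $(0,j)$ is not a shortcut, some member of $\mathbb F$ has a walk $(a_i)_{i\in\mathbb Z}$ in which $a_0$ does not see $a_j$. The homomorphism $(q,s)\mapsto a_{\lambda(q)-\lambda(p)}$ then contradicts the definition of $R^*$. So (T2) and (T3) hold in both cases.

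Finally, put $v_p^\psi(s)=\psi(f_p(s))$. Condition (a) is clear, and (e) holds because symbols of positive budget are finished. In (b), (c) and (d), let $y(t)$ be the infimum of $\psi(f_q(s'))$ over all $s'$ extending $t$. Then (b) holds because $f$ preserves $R^*$, and (c) holds because $f$ identifies $\approx$-related points. Condition (d) follows from (W). ∎

We can now prove the classification.

**Theorem 1.** Fix a Horn class $\mathbb F$ of frames with one relation. The complexity of deciding $\Gamma\models_{\mathbb F}\chi$, for finite $\Gamma$, is as follows.

| Kind of $\mathbb F$ | $\mathcal L_\triangle$ | $\mathcal L_{\Pr}$ |
|---|---|---|
| merging | coNP-complete | ∀ℝ-complete |
| tree-like | coNEXP-complete | coNEXP-hard and in co-succ-∃ℝ |
| transitive-like | $\Pi^1_1$-complete | $\Pi^1_1$-complete |

The same table holds for $\models^{\rm fb}_{\mathbb F}$, with $\Pi^0_1$ in place of $\Pi^1_1$. For tree-like $\mathbb F$, each of these problems is polynomially equivalent to the corresponding problem for the class of all frames.

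*Proof.* By Proposition 1, we may work with satisfiability.

We start with hardness. The atom $\Pr(\alpha)$ is satisfiable on any frame iff $\alpha$ is classically satisfiable, which gives NP-hardness. It is ∃ℝ-hard to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a common solution in $[1/2,2]$ [1]. Represent $x/4$ by a register confined to $[1/8,1/2]$. The equations become $u=1/4$, $u\oplus v=w$ and $u\bullet v=1/16$, and no modalities are needed. The other lower bounds and the polynomial equivalence follow from Propositions 2–4.

For the upper bounds, first let $\mathbb F$ be merging or tree-like. Guess a template within the bounds of Lemma 7, of height $0$ in the finitely branching case. Check (T1)–(T3), and convert $\Theta_\tau$ into an existential sentence by Lemma 5. By Lemmas 6 and 7, the formula is satisfiable iff some guess produces a true sentence.

For a merging class, the template has polynomial size and constant height, so the procedure takes polynomial time. For a tree-like class, the size is exponential and the height is at most $d$, so it takes exponential time. A real RAM can guess and check a solution of the resulting sentence, which gives membership in ∃ℝ and succ-∃ℝ respectively. For $\mathcal L_\triangle$ the sentence is linear. Existential linear arithmetic is in NP, so we obtain NP and NEXP.

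For transitive-like classes, use Proposition 1(2). A countable frame, with values of the subformulas at each state, can be coded by a set of natural numbers. Membership of the frame in $\mathbb F$, the conditions Loc and the infimum clauses are arithmetical in this code. So satisfiability is in $\Sigma^1_1$. Satisfiability on a given finite frame is decidable by Tarski's theorem, so fb-satisfiability is in $\Sigma^0_1$. ∎

We close with two extensions. Seriality is not a universal condition, but the serial logics of the modal cube reduce to the others.

**Corollary 1.** For one modality, the bounds in the three rows of Theorem 1 apply, respectively, to the frames for

1. **K5**, **KD5**, **K45**, **KD45**, **KB5** and **S5**;
2. **K**, **KD**, **T**, **KB**, **KDB** and **KTB**;
3. **K4**, **KD4** and **S4**.

*Proof.* Examples 1–3 cover the ten Horn classes. Let $\mathbb F$ be the class for **K**, **KB**, **K4**, **K5** or **K45**. We give reductions in both directions between $\mathbb F$ and its serial members. Both preserve finite branching.

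Adding loops at dead ends preserves $\mathbb F$, since dead ends of Euclidean frames are isolated. Hence $\phi$ is satisfiable on a serial member iff $\triangle\phi\wedge\bigwedge_{t<d}\Box^t\Diamond1$ is satisfiable over $\mathbb F$.

Conversely, every member of $\mathbb F$ is an induced subframe of a serial member. Give each dead end a new reflexive successor, and take the symmetric or transitive closure if required. Let $g$ be a crisp test on a new register, and obtain $\phi^g$ by replacing every $\Box$ by $[g]$. Then $\phi$ is satisfiable over $\mathbb F$ iff $g\wedge\triangle\phi^g$ is satisfiable on a serial member. ∎

The second extension covers, for example, several **S5** agents together with unrestricted actions.

**Theorem 2.** Let $\mathsf A$ be a finite set of at least two modal indices. For each $a\in\mathsf A$, let $\mathbb F_a$ be a Horn class that is defined without equality, is closed under disjoint unions, and contains a frame with an edge. Consider finitary entailment over the frames with $\langle W,R_a\rangle\in\mathbb F_a$ for all $a$.

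1. If some $\mathbb F_a$ is transitive-like, then in both languages the problem is $\Pi^1_1$-complete, and it is $\Pi^0_1$-complete over finitely branching frames.
2. Otherwise it is coNEXP-complete for $\mathcal L_\triangle$, and it is coNEXP-hard and in co-succ-∃ℝ for $\mathcal L_{\Pr}$. This holds with or without finite branching.

*Proof.* Every $\mathbb F_a$ contains a one-point frame, and hence a disjoint union of such frames on any non-empty set. So the models in Proposition 4 can be expanded to all indices. Proposition 1 holds for several indices with the same proof, and (1) follows as in Theorem 1.

For hardness in (2), take distinct indices $a,a'$. In the translation $\phi^\sharp$ of Proposition 3, use them alternately, starting with $a$. A model of $\phi^\sharp$ gives a model of $\phi$ as before.

Conversely, take a tree model of $\phi$ and an edge in a member of $\mathbb F_a$. For each node of even depth, map the node to the source of the edge and its children to the target. Pull the relation back to the set consisting of the node and its children. The result is in $\mathbb F_a$, because the defining sentences are universal and equality-free. Let $R_a$ be the disjoint union of these frames. Define $R_{a'}$ in the same way at odd depths, and use one-point frames for all remaining nodes and indices. The guards select exactly the children, so $\phi^\sharp$ is satisfied. Proposition 2 now gives hardness.

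For the upper bounds, let templates have one threshold function, witness map and notion of blindness for each index, and let $\approx$ be the identity. The proof of Lemma 6 is unchanged.

To obtain a template from a model, we proceed recursively. An *$a$-block* at a symbol $p$ is built by Step 2 or Step 3 of Lemma 7, applied to $R_a$ and the subformulas $\Box_a\psi$. It uses $p$ as its root and $b(p)$ in place of $d$. Ranks start from $r(p)$, and levels start from $0$. A new symbol $q$ gets budget $b(p)-1$ if $\mathbb F_a$ has a shortcut, and $\max(b(p)-\lambda(q),0)$ otherwise.

If $d>0$, build a block for every index at $p_0$. At each new symbol of positive budget, build a block for every index other than the one that created it. Budgets decrease along this recursion, so its depth is at most $d$. The height is therefore polynomial, and the number of symbols is exponential. In the finitely branching case the height is $0$.

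For each $a$, take the relation $R_a^*$ from the closure of the frame of $a$-witness edges. Since $\mathbb F_a$ is defined without equality, this gives a member of $\mathbb F_a$ without taking a quotient. Distinct $a$-blocks are disjoint, and we regard any symbol outside them as a block by itself. Mapping the blocks into separate copies of the model shows that $R_a^*$ has no edges between blocks.

Within a block, (T2) follows as in Step 4 if there is no shortcut. Otherwise it holds because the budgets in the block differ by at most one. The rest of Step 4 is unchanged, and the procedure of Theorem 1 runs in exponential time. ∎

## 6 Conclusion

For one modality, the complexity of local consequence over a Horn class is governed by two properties of its endless frames. The first is whether states with a common predecessor have the same successors. The second is whether walks of some fixed length at least two always have an edge joining their ends. The first property gives the complexity of the modality-free logic. In its absence, the second gives undecidability. In the decidable cases, our bounds are the same with and without finite branching.

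We do not know whether either bound for $\mathcal L_{\Pr}$ over tree-like classes is tight. By Proposition 3, it is enough to settle this for the class of all frames. Another direction is to allow interaction between modalities, such as perfect recall. Some restriction will be needed there, because bimodal Horn conditions can already make classical modal logic undecidable [18].
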